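\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{algorithm}{Algorithm}

\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\def\R{\mathbb{R}}
\def\up{\mathcal{U}}
\def\cC{\mathcal{C}}
\def\eps{\varepsilon}
\def\d{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Mean-Shift Algorithm and the Cluster Tree\\ for Discontinuous Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a smooth Morse density, Arias-Castro and Qiao showed that climbing the cluster tree by successive projections gives the same partition as the gradient flow. They doubted that the equivalence extends to discontinuous densities. We attach to the cluster tree of an upper semicontinuous density a family of climbing curves, defined without differentiating the density. If the jumps are one-sided, we prove that both the projection algorithms and the mean-shift algorithm with vanishing bandwidth follow these curves. For a generic piecewise smooth density whose jumps and kinks lie on hypersurfaces that do not meet, almost every point has a single climbing curve, which ends at a mode. The two approaches then define the same partition, in every dimension, and mean shift on a sample is consistent for it. Where singularities meet, the equivalence can fail, and the failure survives perturbation. This happens for a mixture of two truncated affine densities, and also for a continuous unimodal density.
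\end{abstract}

\section{Introduction}

There are two classical ways to define the clusters of a density, and they are known to agree when the density is smooth. This paper is about what remains of the agreement when the density is not even continuous.

\subsection{The smooth case}

Hartigan \cite{hartigan} takes as clusters the connected components of the upper level sets. Ordered by inclusion, they form the \emph{cluster tree}. Fukunaga and Hostetler \cite{fukunaga} instead send each point uphill along the gradient and group the points that arrive at the same mode. The standard implementation of their idea is the \emph{mean-shift algorithm} \cite{cheng,comaniciu}.

Arias-Castro and Qiao \cite{source}, continuing \cite{moving}, turned the cluster tree into a partition by projecting each point onto higher and higher level sets. For a $C^2$ Morse density, they proved that the limit is the partition given by the gradient flow. Under similar assumptions, mean shift is consistent for that partition \cite{amp,hill}.

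\subsection{Jumps and kinks}

Truncation, bounded measurements and mixture components with sharp edges all produce jumps in a density. The cluster tree still makes sense, and level set clustering has been studied without continuity \cite{rinaldo,steinwart}. Mean shift can still be run. But there is no gradient flow to connect the two, and it is not clear what mean shift estimates.

Chac\'on \cite{chacon} suggested defining the partition of a nonsmooth density as the limit of the partitions of its mollifications, and left open how to make this precise. Arias-Castro and Qiao \cite[Sec.~4.2]{source} identify discontinuities as the place where their results stop, and they question the equivalence even for piecewise smooth densities. A recent analysis that allows a jump at the edge of the support assumes that the gradient flow never leaves the support \cite{zhang}. The difficulty is that, near a jump, the gradient of the density smoothed at bandwidth $h$ is of order $1/h$ and mixes the two sides. The slope below the jump may pull in the opposite direction to the slope above it, whereas a projection from the upper side does not see the lower side at all.

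Several tools from nonsmooth analysis bear on the question. The projection scheme of \cite{source} is the catching-up algorithm for Moreau's sweeping process \cite{moreau}, which has been studied for nonconvex sets \cite{benabdellah,colombo}, nested convex sets \cite{longinetti} and tame sets \cite{daniilidis}. Sliding along a singular hypersurface is familiar from Filippov's theory \cite{filippov}. Limits of gradients of mollifications are studied in \cite{ermoliev}; for a Lipschitz function they lie in Clarke's generalized gradient \cite{clarke}. As far as we know, these results do not identify the limiting trajectories of mean shift at a jump.

\subsection{Contribution}

We define \emph{climbing curves} using only the upper level sets, and prove the following.

\begin{itemize}
\item Up to its first critical point, every limit of the two projection algorithms of \cite{source}, and of mean shift, is a climbing curve (Theorem~\ref{thm:main}). No differentiability is assumed, and the jumps may be dense. The main point is the statement on mean shift, which covers both the population and the sample.
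\item Climbing curves do not branch where the upper level sets have positive reach (Theorem~\ref{thm:reach}).
\item For generic piecewise smooth densities whose singular hypersurfaces do not meet, climbing curves partition the population. All three algorithms converge to this partition, whatever the kernel (Theorem~\ref{thm:generic} and Corollary~\ref{cor:consistency}).
\item The equivalence can fail robustly where two jumps cross, or where kinks meet (Theorem~\ref{thm:fail}).
\end{itemize}

Thus a jump is not in itself an obstacle to the equivalence, and continuity does not guarantee it.

Section~\ref{sec:setting} contains the definitions and Section~\ref{sec:results} the results. Section~\ref{sec:discussion} comments on their scope. All proofs are in Section~\ref{sec:proofs}.

\section{Setting and preliminaries}\label{sec:setting}

Throughout, $f$ is a bounded, upper semicontinuous density on $\R^d$ that tends to zero at infinity. The sets $\up_t:=\{f\ge t\}$, $t>0$, are compact, and their connected components are the \emph{clusters}. We write $B(x,r)$ for the open ball and $\osc(F,A):=\sup_AF-\inf_AF$. For $0<r<\|v\|$, let
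\[
\cC(v,r):=\{\lambda w:\lambda>0,\ \|w-v\|<r\}.
\]
A function $F$ is \emph{nondecreasing along} a cone $\cC$ if $F(y')\ge F(y)$ whenever $y'-y\in\cC$. Local maxima need not be strict.

\subsection{Level sets and climbing curves}

A point on a jump belongs to the boundary of many upper level sets, so we keep track of the level as well as the position. With $\underline f$ the lower semicontinuous envelope of $f$, let
\[
\Gamma:=\{(x,t):t>0,\ \underline f(x)\le t\le f(x)\}.
\]
This is the graph of $f$ with the jumps filled in. Its elements are called \emph{pairs}. The set $\Gamma\cap\{t\ge t_0\}$ is compact for every $t_0>0$.

A vector $v$ is an \emph{ascent direction} at the pair $(x,t)$ if, for some $0<r<\min(t,\|v\|)$,
\begin{equation}\label{ascent}
y\in\up_s,\ \ y'-y\in\cC(v,r)\ \Longrightarrow\ y'\in\up_s,
\qquad\text{for all } y,y'\in B(x,r),\ |s-t|\le r.
\end{equation}
The ascent directions form an open cone $D(x,t)$. It is a version, uniform in the level, of the hypertangent cone of \cite{rockafellar,clarke}.

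The pair $(x,t)$ is \emph{regular} if $D(x,t)\neq\emptyset$ and some neighborhood of $(x,t)$ contains no pair $(y,f(y))$ with $y$ a local maximum. Otherwise it is \emph{critical}. The regular pairs are open in $\Gamma$. A \emph{mode} is a strict local maximum $x_*$ such that $(x_*,f(x_*))$ is isolated among the critical pairs.

A \emph{climbing curve} is a curve $\zeta=(z,t):[0,L)\to\Gamma$ of regular pairs, parameterized by arc length, such that $t$ is nondecreasing and, for almost every $\sigma$,
\begin{equation}\label{climb}
\ip{\dot z(\sigma)}{v}\ge0\qquad\text{for all } v\in D(\zeta(\sigma)).
\end{equation}
It is \emph{complete} if $L=\infty$ or $\zeta(L-)$ is critical. It \emph{ends at} the mode $x_*$ if $\zeta(\sigma)\to(x_*,f(x_*))$ as $\sigma\to L$. A \emph{fork} is a regular pair from which there start two climbing curves that agree on no initial interval. The \emph{basin} of $x_*$ is the set of continuity points $x$ of $f$ such that $(x,f(x))$ is regular and every complete climbing curve from $(x,f(x))$ ends at $x_*$.

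Where $f$ is $C^1$ with $\nabla f\ne0$, the cone $D$ is the half-space $\{v:\ip{v}{\nabla f}>0\}$, and climbing curves are gradient lines. In general, the traces of the curves $z$ and the basins are unchanged if the levels are relabeled by an increasing homeomorphism. In this sense they are features of the cluster tree.

\subsection{Two conditions on the density}

We say that $f$ is \emph{one-sided} if, for each regular pair $(x,t)$, there is a cone $\cC=\cC(v,r)$ such that
\begin{equation}\label{onesided}
\liminf_{y,y'\to x,\ y'-y\in\cC}\ \big(f(y')-f(y)\big)\ \ge\ 0.
\end{equation}
In words, there is a cone of directions along which $f$ does not jump down at $x$. This holds if $f$ is continuous at $x$. It also holds if, near $x$, the density jumps across a Lipschitz hypersurface and is uniformly continuous on each side.

We say that $f$ is \emph{steep} if, for each regular pair $(x,t)$, there is $c>0$ such that $\osc(f,\bar B(y,\rho))\ge c\rho$ whenever $\rho<c$ and $(y,f(y))$ is within distance $c$ of $(x,t)$. This stands in for a nonvanishing gradient, and it is only needed to overcome sampling noise.

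\subsection{Kernels}

A \emph{kernel} is a function $G(u)=g(\|u\|)$, where $g\ge0$ is bounded and nonincreasing, and is either compactly supported or proportional to $e^{-s^2/2}$. Let $R:=\sup\{s:g(s)>0\}\in(0,\infty]$ and $K(u):=\int_{\|u\|}^\infty sg(s)\d s$, with $g$ scaled so that $\int K=1$. Define
\[
f_h(x):=\int K(u)f(x+hu)\d u,\quad
w_h(x):=\int G(u)f(x+hu)\d u,\quad
S_h(x):=\int u\,G(u)f(x+hu)\d u.
\]
Since $\nabla K(u)=-uG(u)$, we have $S_h=h\nabla f_h$. Given independent $X_1,\dots,X_n$ with density $f$, the sample versions $\hat f_h,\hat w_h,\hat S_h$ are obtained by replacing $\int H(u)f(x+hu)\d u$ with $(nh^d)^{-1}\sum_iH((X_i-x)/h)$.

\section{Climbing the cluster tree without a gradient}\label{sec:results}

\subsection{The algorithms and their limits}

The first two algorithms are those of \cite{source}. We project onto upper level sets, because at a jump the level sets may be empty. Ties are broken arbitrarily.

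\begin{algorithm}\label{alg:1}
Given $x_0$ and $\eta>0$, let $t_k=f(x_0)+k\eta$ and let $x_{k+1}$ be a nearest point to $x_k$ in $\up_{t_{k+1}}$. If there is none, or if it lies outside the component of $\up_{t_k}$ containing $x_k$, discard it and return a maximizer of $f$ on that component.
\end{algorithm}

\begin{algorithm}\label{alg:2}
Given $x_0$ and $\eps>0$, let $t_0=f(x_0)$, let $t_{k+1}=\max_{\bar B(x_k,\eps)}f$, and let $x_{k+1}$ be a nearest point to $x_k$ in $\up_{t_{k+1}}$. If $x_{k+1}=x_k$, return this point.
\end{algorithm}

\begin{algorithm}[mean shift]\label{alg:3}
Given $x_0$ and $h>0$, let $x_{k+1}=x_k+hS_h(x_k)/w_h(x_k)$ and $t_k=f_h(x_k)$. The \emph{sample version} uses $\hat S_h,\hat w_h,\hat f_h$.
\end{algorithm}

The \emph{path} of an algorithm is the polygonal line in $\R^{d+1}$ through the vertices $(x_k,t_k)$. We parameterize it by arc length, and hold it constant after its end if its length is finite.

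\begin{theorem}\label{thm:main}
Suppose that $f$ is continuous at $x$ and that $(x,f(x))$ is regular. Run one of the three algorithms along a sequence of starting points tending to $x$ and of parameters $\eta$, $\eps$ or $h$ tending to zero. For Algorithm~\ref{alg:3}, assume that $f$ is one-sided.
\begin{enumerate}
\item[(i)] Every subsequence has a further subsequence along which the paths converge locally uniformly. Up to its first critical pair, the limit is a reparameterization of a complete climbing curve from $(x,f(x))$.
\item[(ii)] If $x$ is in the basin of a mode $x_*$, then Algorithms~\ref{alg:1} and~\ref{alg:2} eventually return $x_*$, and Algorithm~\ref{alg:3} satisfies $\limsup_k\|x_k-x_*\|\to0$. If, in addition, the complete climbing curve $(z,t)$ is unique, then the polygonal line through the $x_k$ converges to the trace of $z$ in Hausdorff distance.
\end{enumerate}
If $f$ is one-sided and steep, $h=h_n\to0$ and $nh^{d+2}/\log n\to\infty$, then the same holds for the sample version of Algorithm~\ref{alg:3}, on an event of probability one that does not depend on $x$.
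\end{theorem}

The bandwidth condition is the usual one for estimating the gradient of a smooth density uniformly.

The proof for mean shift rests on an alternative. If the bulk of the kernel straddles a jump, then one iteration raises $f_h$ by a fixed amount, and this can happen only a bounded number of times. Otherwise, a reflection argument shows that the shift makes an acute angle with a given ascent direction, whatever $f$ does at the other levels.

\subsection{Uniqueness: positive reach}

A unit vector $\nu$ is an \emph{inward normal} to $\up_s$ at $y$ if $y$ is a nearest point of $\up_s$ to $y-\lambda\nu$ for some $\lambda>0$.

\begin{theorem}\label{thm:reach}
Let $(x,t)$ be regular. Suppose there is $\kappa>0$ such that, for all $s$ near $t$, all $y,y'\in\up_s$ near $x$, and all inward normals $\nu$ to $\up_s$ at $y$,
\begin{equation}\label{reach}
\ip{\nu}{y'-y}\ge-\kappa\|y'-y\|^2 .
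\end{equation}
Then $(x,t)$ is not a fork.
\end{theorem}

Inequality \eqref{reach} holds when the local reach of the sets $\up_s$ is bounded below \cite[Th.~4.8]{federer}. It holds for convex clusters, and for a $C^2$ density restricted to a convex polytope away from its constrained stationary points (Lemma~\ref{lem:piecewise}). It puts no condition on how the levels are spaced. For example, it survives composing a Morse density with a strictly increasing right-continuous function that has a dense set of jumps. The proof adapts the standard uniqueness argument for the sweeping process \cite{colombo}.

\subsection{The partition of a piecewise smooth density}

Call $f$ \emph{simply piecewise smooth} if every $x$ with $f(x)>0$ has a neighborhood of one of two kinds. Either $f$ is $C^\infty$ there, or the neighborhood is cut in two by a $C^\infty$ hypersurface $\Sigma$. In the second case, $f$ agrees on the two open sides with functions $f_+$ and $f_-$ that are $C^\infty$ on the whole neighborhood, and $f=\max(f_+,f_-)$ on $\Sigma$. Moreover, with $\nu$ the unit normal pointing to the $+$ side and $a_\pm:=\ip{\nabla f_\pm}{\nu}$, one of the following holds on $\Sigma$:
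\[
\text{\emph{jump}: } f_+>f_-;\qquad
\text{\emph{ridge}: } f_+=f_-,\ a_+<a_-;\qquad
\text{\emph{valley}: } f_+=f_-,\ a_+>a_-.
\]
The edge of the support is included, as a jump with $f_-=0$.

In the smooth theory, the Morse condition ensures that the basins cover the population. Here, climbing curves merge when they slide along a jump or a ridge, so that a single curve can carry positive mass, and a condition on the critical points alone cannot control where it goes. We use a random perturbation to express genericity.

Fix a smooth radial function $\chi\ge0$, supported in the unit ball and equal to one on $B(0,1/2)$. Let $\psi_1,\psi_2,\dots$ enumerate the functions
\begin{equation}\label{bumps}
y\mapsto\chi\big((y-p)/r\big)\,(y_i-p_i),\qquad p\in\mathbb Q^d,\ r\in\mathbb Q_{>0},\ 1\le i\le d.
\end{equation}
Let $\varphi:=\sum_j\xi_j\psi_j$, where the $\xi_j$ are independent and uniform on $[-\eps_j,\eps_j]$. The $\eps_j>0$ are arbitrary subject to $\sum_j\eps_j\|\psi_j\|_{C^j}<\infty$, so $\varphi$ may be as small as we like in any $C^k$ norm. Write $f^\varphi$ for the density proportional to $e^\varphi f$. It has the same jumps, ridges and valleys as $f$.

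\begin{theorem}\label{thm:generic}
Let $f$ be any simply piecewise smooth density. With probability one, $f^\varphi$ is one-sided and steep, and almost every $x$ with $f(x)>0$ has exactly one complete climbing curve for $f^\varphi$, which ends at a mode.
\end{theorem}

\begin{corollary}\label{cor:consistency}
Let $f$ be one-sided and steep, and suppose that almost every $x$ with $f(x)>0$ lies in the basin of a mode $x_*(x)$, as for the densities of Theorem~\ref{thm:generic}. Then all three algorithms assign almost every $x$ to $x_*(x)$ in the limit, for every kernel. If $h\to0$ and $nh^{d+2}/\log n\to\infty$, and $(x^{(i)}_k)$ is the sample mean-shift sequence started at $X_i$, then almost surely
\[
\frac1n\,\#\Big\{i\le n:\ \limsup_k\|x_k^{(i)}-x_*(X_i)\|>\delta\Big\}\longrightarrow0
\qquad\text{for every }\delta>0.
\]
\end{corollary}

\subsection{Failure where singularities meet}

\begin{theorem}\label{thm:fail}
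Let $d=2$ and fix any kernel.
\begin{enumerate}
\item[(i)] There is a mixture of two affine densities on convex polygons, with modes $x_A\neq x_B$, and an open set of positive probability on which Algorithm~\ref{alg:1} returns $x_B$ for all small $\eta$, while Algorithm~\ref{alg:3} satisfies $\limsup_k\|x_k-x_A\|\to0$ as $h\to0$.
\item[(ii)] There is a continuous piecewise affine density whose upper level sets are all connected and whose only mode is $(1,0)$, such that Algorithm~\ref{alg:3} satisfies $\limsup_k\|x_k\|\to0$ as $h\to0$ on a set of probability at least $0.49$.
\end{enumerate}
Both conclusions persist when the density is multiplied by $e^\varphi$ and renormalized, for every smooth $\varphi$ with small enough $C^1$ norm.
\end{theorem}

In (i), the two algorithms take different branches at a fork, located where the boundaries of the polygons cross. In (ii), mean shift collects about half of the population at a point that is not a local maximum, although the cluster tree has a single leaf. No rule that assigns points to the leaves of the tree can reproduce this.

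\section{Discussion}\label{sec:discussion}

\subsection{What mean shift estimates}

For the densities of Theorem~\ref{thm:generic}, the proof describes the partition explicitly. A point follows the gradient and crosses any valley that it meets. When it meets an upward jump, it climbs the jump without moving. When the gradient pushes it against a downward jump, or into a ridge from both sides, it slides along the hypersurface, following the tangential gradient. The resulting partition does not depend on the kernel. This carries out the suggestion of \cite{chacon} for this class, with the mollified density clustered by mean shift. Theorem~\ref{thm:fail}(ii) shows that for other densities the same procedure can create clusters that have no mode.

\subsection{What is left open}

Theorem~\ref{thm:main} shows that, for a one-sided density, the algorithms can separate only at a fork or a critical pair. We do not claim that they separate at every fork. The results give no rates of convergence. Finally, flat regions consist of critical pairs and are not covered. In the interior of such a region, population mean shift with a compactly supported kernel and a small bandwidth does not move.

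\section{Technical details}\label{sec:proofs}

Positive constants $c,C$ may change from line to line.

\subsection{Preliminaries}

The first lemma says that a monotone function that oscillates produces a shift.

\begin{lemma}\label{lem:osc}
Let $\cC=\cC(v,r)$ with $\|v\|=1$, and let $\lambda>1$. There is $c>0$ such that, if $F$ is bounded, measurable and nondecreasing along $\cC$ on $B(0,a)$, and $0<\lambda\rho\le a$, then
\[
\int_{B(0,a)}\ip uv\,G(u)F(u)\d u\ \ge\ c\,g(\lambda\rho)\,\rho^{d+1}\osc(F,\bar B(0,\rho)).
\]
\end{lemma}

\begin{proof}
Pair each $u$ such that $\ip uv>0$ with its mirror image $u-2\ip uv v$. Every pair contributes a nonnegative amount, so the integral is at least $g(\lambda\rho)\int_{B(0,\lambda\rho)}\ip uv F(u)\d u$. By scaling we take $\rho=1$. Constants integrate to zero, so by the layer-cake formula we may take $F$ to be the indicator of a set $V$.

On each chord of $B(0,\lambda)$ parallel to $v$, the set $V$ is a final segment. If this segment starts at the point $b$, the chord contributes $(\lambda^2-\|b\|^2)/2\ge0$. If $F$ is not constant on $\bar B(0,1)$, then this ball contains a boundary point $p$ of $V$. Within $B(0,\lambda)$, the set $V$ contains $p+\cC$ and misses $p-\cC$. Hence $\|b-p\|\le(\lambda-1)/2$ on all chords that pass within a distance $c'=c'(r,\lambda)$ of $p$. These chords give the bound.
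\end{proof}

\begin{lemma}\label{lem:cliff}
Suppose that \eqref{onesided} holds at $x$, and let $\delta>0$ and $0<\rho<R$. There is $c>0$ such that, for $y$ near $x$ and $h$ small, $\osc(f,\bar B(y,\rho h))\ge\delta$ implies $\|S_h(y)\|\ge c$.
\end{lemma}

\begin{proof}
Let $v$ be the unit axis of the cone $\cC$ in \eqref{onesided}. Given $\gamma>0$, choose $r$ such that $f(y')\ge f(y'')-\gamma$ whenever $y',y''\in B(x,r)$ and $y'-y''\in\cC$. On $B(x,r)$, the function
\[
F(y'):=\sup\{f(y''):y''\in B(x,r),\ y'-y''\in\cC\cup\{0\}\}
\]
is nondecreasing along $\cC$ and satisfies $f\le F\le f+\gamma$. Fix $\lambda>1$ with $\lambda\rho<R$. For $\|y-x\|<r/2$, Lemma~\ref{lem:osc} with $a=r/2h$ gives
\[
\ip{S_h(y)}v\ge c\,g(\lambda\rho)\rho^{d+1}(\delta-\gamma)-C\gamma-o(1),\qquad h\to0,
\]
where $c$ and $C$ do not depend on $\gamma$. Take $\gamma$ small.
\end{proof}

The next lemma is the alternative announced after Theorem~\ref{thm:main}.

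\begin{lemma}\label{lem:alt}
Let $f$ be one-sided, $(x,t)$ regular and $v\in D(x,t)$. There are $c>0$ and a neighborhood $W$ of $(x,t)$ in $\R^{d+1}$ such that, for $h$ small and $(y,f_h(y))\in W$,
\[
\text{either}\quad\|S_h(y)\|\ge c\qquad\text{or}\quad\ip{S_h(y)}v>0.
\]
If $f$ is steep, the second inequality can be replaced by $\ip{S_h(y)}v\ge ch$.
\end{lemma}

\begin{proof}
Take $\|v\|=1$, let $r$ be as in \eqref{ascent}, and put $\cC:=\cC(v,r)$ and $\delta:=r/3$. Decrease $r$ if necessary, so that no local maximum in $B(x,r)$ has a value within $r$ of $t$, and so that steepness, if assumed, applies in this range. The truncation
\[
F:=\min\{\max(f,t-r),\,t+r\}
\]
is nondecreasing along $\cC$ on $B(x,r)$.

The open set $B(0,1)+\cC$ contains the compact half-ball $\{\|u\|\le1,\ \ip uv\ge0\}$. Indeed, if $\|u\|=1$ and $\ip uv\ge0$, then $w=v+ru/2$ is in $\cC$ and $\ip uw>0$, so $u-\gamma w\in B(0,1)$ for small $\gamma>0$. We may therefore fix $\lambda>1$ such that
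\begin{equation}\label{halfball}
\{\|u\|\le\lambda^2,\ \ip uv\ge0\}\subset B(0,1)+\cC.
\end{equation}
Let $\rho_0<R$ satisfy $\|f\|_\infty\int_{\|u\|>\rho_0}K\le\delta/3$. If $R<\infty$, we also require $\lambda^2\rho_0>R$. If $R=\infty$, we will take $\rho_0$ large below.

Let $y$ be near $x$ with $|f_h(y)-t|\le\delta/3$. If $\osc(f,\bar B(y,\rho_0h))\ge\delta/3$, then Lemma~\ref{lem:cliff} gives the first inequality. Otherwise $|f-f_h(y)|\le2\delta/3$ on that ball, so
\begin{equation}\label{terrace}
|f-t|\le\delta\quad\text{on }\bar B(y,\rho_0h).
\end{equation}
Assume this from now on. Let $\rho\ge\rho_0$ be the largest number not exceeding $r/(4\lambda^2h)$ such that $|f-t|\le2\delta$ on $B(y,\rho h)$.

Take $\|u\|\le\lambda^2\rho$. If $\ip uv\ge0$, then \eqref{halfball} and monotonicity give $F(y+hu)\ge t-2\delta>t-r$, so $f\ge F$ at $y+hu$. If $\ip uv\le0$, then likewise $F(y+hu)\le t+2\delta<t+r$, so $f\le F$ there. Truncation can thus only decrease the integrand in $\ip{S_h(y)}v$ on this ball, and
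\[
\ip{S_h(y)}v\ge J-T,\qquad
J:=\int_{\|u\|<\lambda^2\rho}\ip uv\,G(u)F(y+hu)\d u,\quad
T:=\|f\|_\infty\int_{\|u\|\ge\lambda^2\rho}\|u\|G(u)\d u.
\]

We claim that $T\le J/2$. For a compactly supported kernel, $T=0$. For the Gaussian kernel, we first bound $\osc(F,\bar B(y,\sqrt\lambda\rho h))$ below by a constant. If $\rho<r/(4\lambda^2h)$, it is at least $\delta$, by \eqref{terrace} and the maximality of $\rho$. Otherwise the ball contains a fixed ball around $x$. There $F$ is not constant, since $(x,t)\in\Gamma$ would then force $f\equiv t$ near $x$, making $x$ a local maximum. Lemma~\ref{lem:osc}, with ratio $\sqrt\lambda$, now gives $J\ge c\rho^{d+1}e^{-\lambda^2\rho^2/2}$. On the other hand, $T\le C\rho^{d-1}e^{-\lambda^4\rho^2/2}$. The constants do not depend on $\rho_0\ge1$, so the claim holds if $\rho_0$ is large.

Applying Lemma~\ref{lem:osc} once more, with ratio $2$, we get
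\[
\ip{S_h(y)}v\ge J/2\ge c\,\osc(f,\bar B(y,\rho_0h/2)).
\]
The oscillation is positive because $y$ is not a local maximum. It is at least $ch$ if $f$ is steep.
\end{proof}

We also need two standard facts. First, $K(u)$ is a convex function of $\|u\|^2/2$ with slope $-G(u)$. Hence $K(u-b)\ge K(u)+G(u)(\ip ub-\|b\|^2/2)$, which with $b=S_h(x_k)/w_h(x_k)$ yields the ascent inequality of \cite{comaniciu}:
\begin{equation}\label{gain}
f_h(x_{k+1})-f_h(x_k)\ge\frac{\|S_h(x_k)\|^2}{2w_h(x_k)}.
\end{equation}
Also $K\le CG$, so that $w_h\ge f_h/C$. Both inequalities hold for the sample versions too.

Second, if $nh^{d+2}/\log n\to\infty$, then almost surely, uniformly on every bounded set,
\begin{equation}\label{sample}
|\hat f_h-f_h|+|\hat w_h-w_h|+\|\hat S_h-S_h\|=O\Big(\sqrt{\log n/(nh^d)}\Big)=o(h).
\end{equation}
To see this, let $H$ be one of $K$, $G$, $u_iG$. Its modulus $\sup_{\|u'-u\|\le1/n}|H(u')-H(u)|$ is bounded and has integral $O(1/n)$. Since $f$ is bounded, the summands built from $H$ or from its modulus have variance $O(h^d)$. Apply Bernstein's inequality to both on an $(h/n)$-net, which has polynomial size, and then the Borel--Cantelli lemma.

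\subsection{Proof of Theorem~\ref{thm:main}}

In the sample case, we work on the event \eqref{sample}.

\subsubsection{Two properties shared by the algorithms}

\begin{itemize}
\item[(P1)] The levels $t_k$ are nondecreasing, the vertices stay in a bounded set, and the first vertex tends to $(x,f(x))$. Every limit of vertices, as the parameter tends to zero, is in $\Gamma$.
\item[(P2)] For every regular pair $p$ and $v\in D(p)$, there are $c>0$ and an open neighborhood $W$ of $p$ such that the following holds when the parameter is small. The vertices do not converge to a point of $W$. Every vertex $(x_k,t_k)\in W$ has a successor, with $\|x_{k+1}-x_k\|=o(1)$ uniformly, and
\[
\text{either}\quad t_{k+1}-t_k\ge c\qquad\text{or}\quad\ip{x_{k+1}-x_k}v\ge0.
\]
\end{itemize}

\paragraph{Algorithms~\ref{alg:1} and~\ref{alg:2}.}
Both terminate. For Algorithm~\ref{alg:2}, this is because $\|x_j-x_k\|>\eps$ for any two vertices with $j\ge k+2$. All vertices are in $\Gamma$, since a nontrivial projection lands on the boundary of $\up_{t_{k+1}}$. This gives (P1).

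Write $p=(y,s)$. If $(x_{k+1},t_{k+1})$ is near $p$, then $x_{k+1}+\gamma v\in\up_{t_{k+1}}$ for small $\gamma>0$, and the minimality of $\|x_{k+1}-x_k\|$ gives $\ip{x_{k+1}-x_k}v\ge0$. Algorithm~\ref{alg:2} has steps of size at most $\eps$ and stops only at a local maximum, so it satisfies (P2).

For Algorithm~\ref{alg:1}, note that if $(y',s')$ is regular, then there are points arbitrarily close to $y'$ where $f>s'$. By compactness, $\dist(x_k,\up_{t_k+\eta})\to0$ uniformly over the vertices near $p$. By \eqref{ascent}, both $x_k$ and $x_{k+1}$ are then joined within $\up_{t_k}$ to $x_k+\gamma v$, for a small fixed $\gamma$. So the algorithm does not stop there, and (P2) follows.

\paragraph{Algorithm~\ref{alg:3}.}
By \eqref{gain}, $t_k\ge t_0\to f(x)>0$. So $w_h(x_k)$ is bounded above and below, and all steps are $O(h)$. The iterates cannot cross a large spherical shell on which $f<f(x)/2$. If $y_h\to y$, every limit of $f_h(y_h)$ lies in $[\underline f(y),f(y)]$. This gives (P1). The alternative in (P2) follows from Lemma~\ref{lem:alt} and \eqref{gain}. A limit of the iterates would be a zero of the continuous function $S_h$, which the lemma excludes in $W$.

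By \eqref{sample}, the same arguments apply to the sample version. In a slightly smaller $W$, either $\|\hat S_h\|\ge c/2$ or $\ip{\hat S_h}v\ge ch/2$. In particular, for fixed $n$ the steps from $W$ are bounded below, which rules out convergence in $W$.

\subsubsection{The limit is a climbing curve}

The paths are $1$-Lipschitz, so a subsequence $\zeta_j$ converges locally uniformly to some $\zeta=(z,t)$, with $t$ nondecreasing.

Suppose that $\zeta([0,\sigma])$ consists of regular pairs, as it does for $\sigma=0$. Cover it by finitely many neighborhoods from (P2). For some $\gamma>0$ and all large $j$, their union contains $\zeta_j([0,\sigma+\gamma])$. Hence $\zeta_j$ has length more than $\sigma+\gamma$, and the edges starting in this range have spatial length $o(1)$. The fibers of $\Gamma$ are intervals, so (P1) gives $\zeta([0,\sigma+\gamma])\subset\Gamma$. After decreasing $\gamma$, these pairs are regular. It follows that $\zeta$ is regular on a maximal interval $[0,L)$, and that $\zeta(L)$ is critical if $L<\infty$.

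Take $\sigma<L$ and $v\in D(\zeta(\sigma))$. Apply (P2) to the $2d$ vectors $v\pm\gamma e_i$, which are ascent directions for small $\gamma$. On an interval around $\sigma$, all but a bounded number of edges satisfy
\[
\ip{x_{k+1}-x_k}v\ge\gamma d^{-1/2}\|x_{k+1}-x_k\|,
\]
because the levels are bounded. The exceptional edges have total spatial length $o(1)$. In the limit, $\ip zv$ is nondecreasing on this interval, and $\ip zv+t$ grows at a rate of at least $\min(1,\gamma d^{-1/2})$. The first fact gives \eqref{climb}. The second shows that the speed of $\zeta$ is locally bounded below, so that $\zeta$ can be reparameterized by arc length. It also shows that $\zeta$ cannot converge to a regular pair when $L=\infty$. The curve is therefore complete, which proves (i).

\subsubsection{Capture by the mode}\label{sec:capture}

We first note that, if Algorithm~\ref{alg:1} or~\ref{alg:2} returns $y$, then $(y,f(y))$ is critical. For Algorithm~\ref{alg:2}, $y$ is a local maximum. For Algorithm~\ref{alg:1}, $y$ maximizes $f$ on a cluster. If it had an ascent direction, then a small open cone with vertex $y$ would lie in $\up_{f(y)}$ and in the cluster. So $f$ would be constant on this cone, and local maxima would accumulate at $y$.

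Now suppose that the limit curve ends at a mode $x_*$. For small $r$, choose $s$ with
\[
\max\{f(y):r\le\|y-x_*\|\le4r\}<s<f(x_*),
\]
and such that $(x_*,f(x_*))$ is the only critical pair in $B(x_*,4r)\times(s,\infty)$. For large $j$, the path has a vertex in $B(x_*,r)\times(s,\infty)$. All later iterates stay in $B(x_*,2r)$. For Algorithm~\ref{alg:1}, this is because they stay in one cluster. For the others, the steps are small and the level ($f$, $f_h$ or $\hat f_h$) is below $s$ on the shell $2r\le\|y-x_*\|\le3r$.

Hence Algorithms~\ref{alg:1} and~\ref{alg:2} return $x_*$. Since $r$ is arbitrary, $\limsup_k\|x_k-x_*\|\to0$ for Algorithm~\ref{alg:3}, and the polygonal lines converge to the trace of $z$ along the subsequence. If $x$ is in the basin of $x_*$, this applies to every subsequential limit, which proves (ii). \qed

\subsubsection{Proof of Corollary~\ref{cor:consistency}}

The first claim is Theorem~\ref{thm:main}(ii). Next, $x_*(\cdot)$ is locally constant on the union of the basins. Indeed, if $y_j\to y$ in this union, choose $\eta_j\to0$ so that Algorithm~\ref{alg:1} started at $y_j$ returns $x_*(y_j)$. By the theorem, it eventually returns $x_*(y)$. Since the theorem allows moving starting points, the convergence of sample mean shift is uniform on each compact subset of the union. Such subsets have probability arbitrarily close to one, and the strong law of large numbers finishes the proof. \qed

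\subsection{Proof of Theorem~\ref{thm:reach}}

Fix a unit vector $v\in D(x,t)$ and $r$ as in \eqref{ascent}. Near $(x,t)$, every inward normal $\nu$ has a nonnegative inner product with every vector of $\cC(v,r)$, so $\ip\nu v\ge r$. Let $(y,s)\in\Gamma$ be near $(x,t)$, and let $y'\in\up_s$ be near $x$, with $y'\ne y$. We claim that
\[
w:=y'-y+\kappa'\|y'-y\|^2v\ \in\ D(y,s),\qquad\kappa':=2\kappa/r.
\]

By regularity, there are points arbitrarily close to $y'$ where $f>s$, so $\dist(y',\up_{s''})\to0$ as $s''\to s$. If $\nu$ is an inward normal to $\up_{s''}$ at $y''$, then \eqref{reach} gives, as $(y'',s'')\to(y,s)$,
\[
\ip\nu w\ge(-\kappa+\kappa'r)\|y'-y\|^2-o(1)=\kappa\|y'-y\|^2-o(1).
\]
Thus $\ip\nu{w'}>0$ for all such normals near $(y,s)$ and all $w'$ near $w$. Along a segment near $y$ with direction $w'$, the distance to $\up_{s''}$ therefore has a negative upper right derivative wherever it is positive. A segment that starts in $\up_{s''}$ must stay in it, which proves the claim.

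By \eqref{climb}, any climbing curve $(z,\tau)$ near $(x,t)$ satisfies, almost everywhere,
\begin{equation}\label{hypo}
\ip{\dot z}{y'-z}\ge-\kappa'\|\dot z\|\,\|y'-z\|^2\qquad\text{for all }y'\in\up_\tau\text{ near }x.
\end{equation}
If $\tau$ were constant on an interval starting at $\sigma_0$, then \eqref{hypo} with $y'=z(\sigma_0)$ and Gr\"onwall's inequality would make $z$ constant too, contradicting unit speed. So the level is strictly increasing.

Take two climbing curves from $(x,t)$. Match their points by level, and use the sum of the two arc lengths as a common parameter. Their spatial parts $z_1,z_2$ are Lipschitz in this parameter and still satisfy \eqref{hypo}. Adding the two inequalities gives
\[
\big(\|z_1-z_2\|^2\big)'\le2\kappa'\big(\|\dot z_1\|+\|\dot z_2\|\big)\|z_1-z_2\|^2.
\]
So $z_1=z_2$ on an initial interval. \qed

\subsection{Proof of Theorem~\ref{thm:generic}}

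Multiplying a density by a constant only relabels the levels. In this subsection and the next, we therefore drop normalizing constants.

\subsubsection{Local description of climbing curves}

Suppose that, near a pair $(x,t)$, the sets $\up_s$ are built by a fixed finite sequence of unions and intersections from sets $\{f_i\ge s\}$ and $\{\phi_j\ge0\}$, where the functions are $C^2$, $f_i(x)=t$ and $\phi_j(x)=0$. The \emph{generators} at a nearby pair $(y,s)$ are the gradients at $y$ of the constraints that hold there with equality. We call $(x,t)$ \emph{nonsingular} if it has such a description in which $0$ is not in the convex hull of the generators at $(x,t)$.

\begin{lemma}\label{lem:piecewise}
A nonsingular pair is regular. Near it, a climbing curve satisfies, almost everywhere,
\begin{equation}\label{multipliers}
\dot z=\sum_i\alpha_i\nabla f_i+\sum_j\beta_j\nabla\phi_j,\qquad
\|\dot z\|^2=\dot t\sum_i\alpha_i,\qquad \dot t\ge c,
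\end{equation}
where the sums run over the generators at $(z,t)$ and $\alpha_i,\beta_j\ge0$. If only intersections are used, then \eqref{reach} holds, so the pair is not a fork.
\end{lemma}

\begin{proof}
There are vectors that have a positive inner product with every generator. Any such vector is an ascent direction, and moving along it makes the satisfied constraints strict, which excludes local maxima. So the pair is regular. By Farkas' lemma, $\dot z$ is a nonnegative combination of the generators. The coefficients are at most $C\|\dot z\|$, because the convex hull of the generators stays away from $0$.

Almost everywhere on the set where a constraint holds with equality, we may differentiate that equality. This gives $\ip{\nabla f_i}{\dot z}=\dot t$ and $\ip{\nabla\phi_j}{\dot z}=0$, and hence the second identity. So $\|\dot z\|\le C\dot t$, and unit speed gives $\dot t\ge c$.

Inward normals are likewise nonnegative combinations of generators, with bounded coefficients. For an intersection, \eqref{reach} follows from a Taylor expansion of each constraint.
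\end{proof}

We will use the following consequence. If a complete climbing curve stays in a compact set whose pairs are all nonsingular with finitely many exceptions, then it converges to one of the exceptions. Indeed, it has finite length outside every neighborhood of them, and it cannot end at a regular pair.

For a simply piecewise smooth density, let $M_0$ be the open set where $f$ is positive and smooth. Let $\Sigma$ be the rest of $\{f>0\}$, a smooth hypersurface, and let $H$ denote its closed $+$ side locally. There are six types of pairs.

\begin{center}
\begin{tabular}{lll}
\hline
type & $\up_s$ nearby & generators\\
\hline
smooth & $\{f\ge s\}$ & $\nabla f$\\
top of a jump ($t=f_+$) & $\{f_+\ge s\}\cap H$ & $\nabla f_+,\ \nu$\\
face of a jump ($f_-<t<f_+$) & $H$ & $\nu$\\
foot of a jump ($t=f_-$) & $\{f_-\ge s\}\cup H$ & $\nabla f_-,\ \nu$\\
ridge & $\{f_+\ge s\}\cap\{f_-\ge s\}$ & $\nabla f_+,\ \nabla f_-$\\
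valley & $\{f_+\ge s\}\cup\{f_-\ge s\}$ & $\nabla f_+,\ \nabla f_-$\\
\hline
\end{tabular}
\end{center}

Call a pair \emph{stationary} if the convex hull of these generators contains $0$. All other pairs are nonsingular. The density is one-sided, as one sees by taking a narrow cone around $\nu$ at a jump.

\subsubsection{Nondegeneracy}

From now on, $f$ denotes the perturbed function, $\ell:=\log f$, and $\ell_\pm:=\log f_\pm$ where $f_\pm>0$. Almost surely,
\begin{itemize}
\item[(N)] the zeros of the gradients of $\ell|_{M_0}$ and $\ell_\pm|_\Sigma$ are nondegenerate, and $\nabla\ell_\pm\neq0$ on $\Sigma$.
\end{itemize}
To see this, fix $(p,r)$ in \eqref{bumps}, and condition on all coefficients other than the vector $\xi\in\R^d$ attached to $(p,r)$. On $B(p,r/2)$ we have $\ell=\ell^0+\ip\xi{\cdot-p}$ with $\ell^0$ fixed. Then (N) holds on this ball provided $-\xi$ is a regular value of $\nabla\ell^0$, is a regular value of $(y,\mu)\mapsto\nabla\ell^0_\pm(y)+\mu\nu(y)$ on $\Sigma\times\R$, and is not in $\nabla\ell_\pm^0(\Sigma)$. By Sard's theorem, this is true for almost every $\xi$.

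Assume (N). There are finitely many stationary pairs above each positive level. Those over $\Sigma$ have zero tangential gradient and satisfy
\begin{equation}\label{signs}
a_+<0\ \text{(top)},\qquad a_+<0<a_-\ \text{(ridge)},\qquad a_-<0\ \text{(foot)},\qquad a_-<0<a_+\ \text{(valley)}.
\end{equation}
A smooth stationary pair is critical, since an ascent direction $v$ would give $\partial_vf\ge0$ nearby and hence $\nabla^2f\,v=0$. Near any other pair, the smooth pieces at that level have nonzero gradients. So $f$ is steep.

\subsubsection{How a curve can fail to reach a mode}

Fix $x\in M_0$. Almost surely $\nabla f(x)\ne0$, and Theorem~\ref{thm:main}(i) provides a complete climbing curve from $x$. We follow it until it reaches a stationary pair or grazes, in the sense defined next.

Let $E$ be the set of feet and valleys, which is closed in $\Gamma$. By Lemma~\ref{lem:piecewise}, no nonstationary pair outside $E$ is a fork. On a face, \eqref{multipliers} gives $\dot z=0$, so the curve rises vertically to the top.

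Suppose that the curve arrives at $E$ after an interval spent outside $E$. It must arrive along a gradient line in $M_0$, from the $-$ side (for a valley, this is a choice of labels). So $a_-\ge0$ at the arrival point. If $a_-=0$, we say that the curve \emph{grazes}. If $a_->0$, all generators have a positive $\nu$ component, so the signed distance to $\Sigma$ grows at a rate of at least $c\|\dot z\|$. At a valley, any continuation then enters the $+$ side at once and follows the gradient line of $f_+$. At a foot, the nearby pairs all lie over the closed $-$ side, so $z$ stays fixed and the curve enters the face. In both cases the pair is not a fork, and the curve leaves $E$ at once.

These visits to $E$ cannot accumulate at a finite parameter. After a foot, the curve climbs a whole face. Valley crossings accumulating at a point would alternate in direction, giving $a_-\ge0\ge a_+$ there, contrary to the definition of a valley.

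Therefore, unless it grazes, the curve meets no fork and converges to a stationary pair $(y,s)$. This pair is not a foot or a valley, because by \eqref{signs} nearby curves move away from $\Sigma$ or up the face. Suppose that $y$ is a local maximum of $\ell|_{M_0}$ or of $\ell|_\Sigma$, according to where it lies. Then (N) and \eqref{signs} show that $y$ is a mode, and the conclusion of the theorem holds for $x$.

Otherwise, call $y$ a \emph{saddle}. Near a stationary top or ridge, the gradient off $\Sigma$ points toward $\Sigma$. A curve that reaches a top or ridge pair there stays in $\Sigma$, and by \eqref{multipliers} it follows the gradient of $\ell|_\Sigma$. If the curve reaches no such pair before the end, it arrives at $y$ directly from $M_0$, possibly climbing the face over $y$.

To summarize, if the conclusion fails for $x$, then the curve has a \emph{final arc}. This is a nonconstant gradient line of $\ell|_M$, with $M=M_0$ or $M=\Sigma$, before which there is no fork, and which has one of the following \emph{bad ends}:
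\begin{enumerate}
\item[(a)] it converges to a saddle of $\ell|_M$;
\item[(b)] $M=M_0$, and it arrives at $\Sigma$ tangentially;
\item[(c)] $M=M_0$, and it arrives at a saddle of $\ell|_\Sigma$.
\end{enumerate}
When $M=\Sigma$, we take the arc short enough that the inequalities \eqref{signs} hold along it. For $d=1$, none of these ends is possible under (N), so we assume $d\ge2$.

\subsubsection{Bad ends have probability zero}

We use a local perturbation, in the spirit of \cite{smale}. Let $q$ be an interior point of the final arc. The level increases strictly along the curve, and $z$ visits $q$ only once. Choose rational $r$ small and rational $p$ with $\|p-q\|/r$ small. Then $\bar B:=\bar B(p,r)$ meets the closure of the curve in a single subarc, interior to the final arc.

Let $\xi$ be the coefficient vector attached to $(p,r)$, with present value $\xi^0$. Fix a point $q_0$ of the final arc just before $\bar B$. Let $\Phi(\xi,\tau)\in M$ be the position at time $\tau$ of the gradient flow of $\ell|_M$ from $q_0$, and let $\tau_0$ be a time just after $\Phi(\xi^0,\cdot)$ leaves $\bar B$.

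The map $\Phi$ is a submersion at $(\xi^0,\tau_0)$. Indeed, let $e$ be the unit tangent to the arc at $q$, and let $b\perp e$ be a unit tangent vector to $M$ at $q$. Varying $\xi$ in the direction $b$ changes $\nabla\ell$ by
\[
\chi\big((y-p)/r\big)\,b+\ip b{(y-p)/r}\,\nabla\chi\big((y-p)/r\big).
\]
As $r\to0$ and $\|p-q\|/r\to0$, the second term is $o(1)$ along the arc, and the linearized flow across the ball is the identity up to $O(r)$. By variation of constants,
\[
\partial_b\Phi=r\,(c_0b+o(1)),\qquad c_0:=\|\nabla(\ell|_M)(q)\|^{-1}\int_\R\chi(se)\d s>0.
\]
The derivative in $\tau$ supplies the remaining direction.

Let $E_{p,r}$ be the event that (N) holds and there is a final arc that passes through $B(p,r)$ and has these two properties, the single subarc and the submersion. We have shown that failure for $x$ implies, almost surely, one of the countably many events $E_{p,r}$. These events are measurable, jointly in $x$ and the coefficients, because they assert the existence of a curve with Borel properties and so are analytic.

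Fix $(p,r)$ and all coefficients other than $\xi$, and take $\xi^0\in E_{p,r}$. Let $Z$ be the set of points of $M$ whose forward gradient line stays at a positive distance from $\bar B$ and has a bad end. It does not depend on $\xi$. It is a null set in $M$, for the following reasons.
\begin{itemize}
\item For (a), it lies in countably many stable manifolds of positive codimension.
\item For (b), the map that sends $(y,\tau)\in\Sigma\times(0,\infty)$ to the backward flow from $y$ has rank less than $d$ when the gradient is tangent to $\Sigma$ at $y$, so Sard's theorem applies.
\item For (c), it lies in countably many curves.
\end{itemize}

For $\xi$ near $\xi^0$, the climbing curve is unchanged up to $q_0$, since that part avoids $\bar B$ and has no fork. It then follows $\Phi(\xi,\cdot)$ past time $\tau_0$. When $M=\Sigma$, this uses that the inequalities \eqref{signs} are strict. If also $\xi\in E_{p,r}$, then $\Phi(\xi,\tau)\in Z$ for all $\tau$ near $\tau_0$. The preimage of a null set under a submersion is null, so the section of $E_{p,r}$ is null near each of its points, and hence null. By Fubini's theorem, $E_{p,r}$ has probability zero.

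The conclusion thus holds almost surely for each $x\in M_0$. Since $\Sigma$ is a null set, another application of Fubini's theorem completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:fail}}

Let $\Psi$ be the distribution function of a one-dimensional marginal of $K$. It is symmetric, and $\Psi'$ is continuous and positive on $(-R,R)$. Coordinates are written $y=(y_1,y_2)$. We treat the perturbed densities directly, with $\varphi(0)=0$. In each example, $\|\varphi\|_{C^1}$ is taken small after the other constants have been chosen.

\subsubsection{Two jumps that cross}

Fix $\theta>0$ small, depending on the kernel, and then $0<\gamma\le\sin\theta\,(1-\cos\theta)/10$. Put $\nu:=(\cos\theta,-\sin\theta)$ and $e:=(\sin\theta,\cos\theta)$. Let $\Omega_1:=[-1,1]\times[0,1]$, and let $\Omega_2$ be the triangle with vertices $x_B:=-e/2$, $2e$ and $(4,0)$. Near the origin, $\Omega_2=\{\ip\nu y\ge0\}$. Define
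\[
f:=f_1\mathbf 1_{\Omega_1}+f_2\mathbf 1_{\Omega_2},\qquad
f_1:=e^\varphi(1+\gamma y_1-\gamma y_2),\qquad
f_2:=e^\varphi(3+\gamma y_1-y_2).
\]
The boundaries of the two polygons cross transversally, so $f$ is one-sided.

The set $\up_{3.2}$ splits into a part in $\Omega_1\cap\Omega_2$ and a part in $\Omega_2\cap\{y_2<-0.1\}$. On both, the gradient points almost straight down and slightly to the right. Comparing it with the normals of the sides shows that all pairs at levels $t\ge3.2$ are nonsingular, except for the mode $x_A:=(1,0)$ in the first part and the mode $x_B$ in the second. All pairs over the origin are nonsingular as well, since $(1,\gamma/2)$ has a positive inner product with $e_2$, $\nu$, $\nabla f_1$ and $\nabla f_2$.

Start in the triangle $\{y_2>0,\ -1<y_1<-2y_2\}$. By Lemma~\ref{lem:piecewise}, a climbing curve follows $\nabla f_1$ down to the edge $y_2=0$, slides to the right, and reaches the origin at level $1$. There the generators are $e_2$, $\nabla f_1$ and $\nu$. So $z_1$ cannot decrease, $z_2$ cannot become positive, and $z$ cannot enter the interior of $\Omega_2$ at levels near $1$. This forces $z=0$. By \eqref{multipliers}, the curve then rises vertically to level $3$. By Theorem~\ref{thm:main}(i), both algorithms follow it this far.

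\paragraph{Algorithm~\ref{alg:1} returns $x_B$.}
Before the iterates enter $\Omega_2$, a step that lands off the edge $y_2=0$ is parallel to $\nabla f_1$, which has slope close to $-1$. So the iterates reach the edge and remain on it, with steps of length at least $\eta/2\gamma$. Let $(-a-l,0)$ and $(-a,0)$ be the last two iterates outside $\Omega_2$. The step between them was no longer than the distance to $\Omega_2$, so $l\le(a+l)\cos\theta$. The next iterate is the projection $-a\sin\theta\,e$ of $(-a,0)$ onto $\Omega_2$. Its second coordinate is
\[
-a\sin\theta\cos\theta\ \le\ -l\sin\theta\,(1-\cos\theta)\ \le\ -5\eta.
\]

From an iterate $y\in\Omega_2\cap B(0,0.3)$ with $y_2\le-5\eta$, the point $y-2\eta e_2$ reaches the next level. So the next iterate is within distance $2\eta$, and is outside $\Omega_1$. The step is a nonnegative combination of $\nabla f_2$ and, if it lands on the side of $\Omega_2$, of $\nu$. Both have a positive inner product with $\nu$, so a nonzero step lands off that side and is parallel to $\nabla f_2$. The iterates therefore move almost straight down, along segments on which $f$ increases, and reach level $3.2$ in $\{y_2<-0.1\}$. They stay in this part of $\up_{3.2}$. By Section~\ref{sec:capture}, the output gives a critical pair, so it is $x_B$.

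\paragraph{Mean shift goes to $x_A$.}
Write $a=y_2/h$ and $b=\ip\nu y/h$. As $y\to0$ and $h\to0$,
\begin{equation}\label{blowup}
f_h(y)=\Psi(a)+3\Psi(b)+o(1),\qquad
S_h(y)=\Psi'(a)e_2+3\Psi'(b)\nu+o(1).
\end{equation}
Define $\rho,a_*\in(0,R)$ by $3\Psi(\rho)=2.9$ and $\Psi(a_*)=0.8$. All steps have length at most $C_0h$, where $C_0$ depends only on the kernel. We choose $\theta$ so that $(2\rho+2C_0)\sin\theta<a_*$. Let $a_k,b_k$ be the values of $a,b$ at $x_k$.

The first iterate of level at least $2$ tends to the origin. Near the origin, $|b_k|<\rho$ implies $\ip{S_h(x_k)}{e_1}\ge c$, so that by \eqref{gain} the level rises by a fixed amount. Also, \eqref{blowup} gives $b_k<\rho$ at levels below $2$, and $b_k>-\rho$ at levels at least $2$. Going backward and forward from that first iterate, we therefore find indices $i<j$ with $j-i$ bounded, such that
\[
b_i\le-\rho,\qquad |b_k|<\rho\ \text{ for } i<k<j,\qquad b_j\ge\rho.
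\]
All these iterates tend to the origin, and $b_j-b_i\le2\rho+2C_0$.

The limit curve reaches the origin at level $1$, so $t_i\ge1-o(1)$. By \eqref{blowup}, $\Psi(a_i)\ge0.9-o(1)$, and so $a_i\ge a_*$. The vector $e_2+\nu\sin\theta$ is orthogonal to $\nu$ and has a positive inner product with $e_2$. By \eqref{blowup}, $a_k+b_k\sin\theta$ thus decreases by at most $o(1)$ at each step. Hence
\[
a_j\ge a_*-(2\rho+2C_0)\sin\theta-o(1)\ge0,
\qquad\text{and so}\qquad t_j\ge\tfrac12+2.9-o(1).
\]
Every limit curve therefore reaches level $3.4$ over the origin. From there it stays in $\Omega_1\cap\Omega_2$ and ends at $x_A$. Section~\ref{sec:capture} completes the proof of (i).

\subsubsection{A unimodal density}

For small $\gamma>0$, let $f:=e^\varphi\max(T_1,T_2)$, where
\[
T_1(y):=(1-|y_1|-|y_2|)_+,\qquad T_2(y):=(2-|y_1-1|-|y_2|/\gamma)_+.
\]
This is a pyramid with a thin fin that rises from its apex. Where it is positive, each $e^\varphi T_i$ increases strictly along segments toward its apex, and $T_1(0)=T_2(0)$. So every upper level set is connected, and $(1,0)$ is the only mode. The set $V:=\{y_1<0,\ T_1>0\}$ has probability at least $0.49$ when $\gamma$ and $\varphi$ are small.

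Write $\max(T_1,T_2)=T_1+W$. For $\gamma\le1/2$, we have $0\le W(y)\le2(y_1)_+$, and $W$ vanishes unless $|y_2|\le4\gamma y_1$. Fix a starting point in $V$, and consider an iterate $y$ with $h\le y_1\le2h$. Its level is bounded below, so $T_1(y)$ is bounded below. Therefore
\[
\partial_1(e^\varphi T_1)_h(y)\le-(2\Psi(1)-1)+C\|\varphi\|_{C^1}+o(1),\qquad h\to0.
\]
For the fin,
\[
|\partial_1(e^\varphi W)_h(y)|\le C\int\|u\|(2+\|u\|)\,G(u)\,
\mathbf 1\big\{|y_2/h+u_2|\le4\gamma(2+\|u\|)\big\}\d u,
\]
which tends to zero with $\gamma$, uniformly in $y_2$ and $h$. Since $\Psi(1)>1/2$, we can choose $\gamma$ and then $\varphi$, independently of the starting point, so that $\partial_1f_h(y)<0$ for small $h$. As $f$ is Lipschitz, the steps are $O(h^2)$. The iterates therefore never leave $\{y_1\le2h\}$.

Every limit curve thus stays in $\{y_1\le0\}$, where all pairs except the one over the origin are nonsingular. It must converge to $(0,f(0))$. From then on, the iterates satisfy $y_1\le2h$ and $f_h\ge f(0)-o(1)$. Since $f_h\to f$ uniformly, and the origin is the only maximizer of $f$ on $\{y_1\le0\}$, they stay within $o(1)$ of the origin. This proves (ii). \qed

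\end{document}
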